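# GAP-FREE CERTIFIED MULTIPLE KERNEL CLUSTERING AND A CONVERSE TO DAVIS–KAHAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certificates for multiple kernel clustering (MKC) pass a kernel perturbation through the Davis–Kahan theorem. They need an eigengap, and their abstentions say nothing about whether an attack exists. We address both defects. **First**, we prove a converse to Davis–Kahan: for every symmetric matrix, the smallest perturbation that makes a given subspace the leading eigenspace equals the norm of an explicit commutator, up to a factor $5\pi$. **Second**, we determine the worst-case change of the spectral projector in every norm, up to universal constants. **Then**, we give a semidefinite program that either certifies a nearest-core label at operator-norm budget $\varepsilon$ or can be rounded to an attack of size $O(\varepsilon)$. For decoders with fixed row scales, this approximates the true robustness radius in polynomial time within a universal factor, for every sample size, rank and spectrum, including zero eigengap. **Finally**, we transfer the guarantee to re-optimized kernel weights, with an explicit loss in place of a contraction assumption.

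## 1 INTRODUCTION

Spectral MKC combines base kernels, retains a leading eigenspace of the combination, and decodes labels from that space. Bilevel Certified MKC (BC-MKC; Anonymous, 2026) asks which labels survive a norm-bounded perturbation of the base kernels after the weights are re-optimized. Its verifier bounds the change of the projector by a quantity inversely proportional to the eigengap, then compares this bound with assignment margins. Its authors identify abstention under small gaps and narrow margins as a limitation.

Behind that limitation is a basic question: can a verifier be made to abstain only when a comparable attack exists? There are three obstacles: (1) *perturbation bounds do not identify which eigenspaces an adversary can reach*; (2) *the spectral projector is discontinuous where the gap closes*; and (3) *a rounding scheme that loses any part of the objective may fail to cross the decision boundary*.

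We answer the question affirmatively for nearest-core decoders with fixed row scales. **First**, we describe the reachable eigenspaces in rotation coordinates. **Second**, we replace the projector by a quadratic model that remains valid without a gap. **Finally**, we use this model to round a semidefinite relaxation. The rounding spends extra perturbation budget and loses nothing in the objective.

Our contributions are:

- **A converse to Davis–Kahan.** We characterize the cost of reaching any subspace, and the worst-case projector error in any norm, up to universal constants (Theorems 1 and 2).
- **Certification or attack.** Our main result approximates each label's true robustness radius within a universal factor in polynomial time, with no assumption on the spectrum (Theorem 3).
- **Re-optimized weights.** We extend the certificate to all self-consistent weight responses, whether or not the response is unique (Theorem 4).

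## 2 Related Work

### 2.1 Eigenspace Perturbation

Davis & Kahan (1970) bound subspace angles through spectral separation and study the direct rotation that we use. Refinements control individual entries and rows (Eldridge et al., 2018; Cape et al., 2019; Damle & Sun, 2020) or exploit the interaction of noise with the spectrum (Jirak & Wahl, 2020; Tran & Vu, 2025). These are upper bounds under separation conditions. Gap-free results compare with enlarged or admissible eigenspaces (Allen-Zhu & Li, 2016; Arrieta Zuccalli & Massey, 2026).

Classical residual bounds give the cost of making a subspace *invariant* (Stewart & Sun, 1990), whereas we need it to be *leading*. Hrobat & Nakatsukasa (2026) study commutator perturbations and obtain gap-dependent eigenvector expansions. Our proof of Theorem 1 uses the positive-definite multiplier method (Bhatia & Parthasarathy, 2000).

### 2.2 Certified Clustering and Semidefinite Rounding

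BC-MKC is the closest work, and we adopt its perturbation model, weight response and fixed cores. Andreotti et al. (2019) measure the distance to closure of the eigengap. Yu et al. (2025) study attacks on MKC. We know of no earlier polynomial-time verifier for spectral labels that is within a universal factor of the true radius on every instance.

Assigning one semidefinite block to each eigenvector is a standard lifting (Gilman et al., 2022). Rounding results under orthogonality constraints, such as Nemirovski (2007) and Naor et al. (2014), approximate the objective value. Our rounding preserves the value and enlarges the budget.

### 2.3 Preliminaries

**Reachable projectors.** Let $K\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Fix $1\le r<n$ and put $\gamma_r=\lambda_r-\lambda_{r+1}\ge0$. The set $\mathrm{Top}_r(H)$ consists of the projectors onto $r$ leading eigenvectors of $H$, with ties broken in any way. Fix $P_0\in\mathrm{Top}_r(K)$. For a rank-$r$ orthogonal projector $P$, define

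$$\rho(P)=\min\{\|E\|_{\rm u}:E=E^\top,\ P\in\mathrm{Top}_r(K+E)\},\qquad \mathcal R_\varepsilon=\{P:\rho(P)\le\varepsilon\}.\tag{1}$$

In Theorems 1 and 2, $\|\cdot\|_{\rm u}$ is any unitarily invariant norm. Elsewhere it is the operator norm $\|\cdot\|$. Adding an arbitrarily small positive multiple of $P$ to an attack makes its leading projector unique. We write $\langle C,P\rangle=\mathrm{Tr}(CP)$.

**Fixed-core decoding.** Fix a core matrix $A\in\mathbb R^{n\times k}$ and row scales $\nu_\ell>0$. Embed sample $\ell$ as $Pe_\ell/\nu_\ell$, and form core $c$ by combining these points with coefficients $A_{:c}$. The squared sample-to-core distance is

$$D_{ic}(P)=\|Px_{ic}\|^2,\qquad x_{ic}=\mathrm{Diag}(\boldsymbol\nu)^{-1}(e_i-A_{:c}).\tag{2}$$

Both samples and cores move with $P$. Unit scales give unnormalized spectral decoding. Nominal row norms give the nominal labels of BC-MKC, which differs by recomputing those norms after perturbation (Section 4.2). If $c_i$ is the nominal label, the *true radius* of sample $i$ is

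$$\rho_i=\min\{\rho(P):D_{ic_i}(P)\ge D_{id}(P)\text{ for some }d\ne c_i\},\tag{3}$$

with $\min\varnothing=\infty$. Thus a tie counts as a successful attack.

## 3 Proposed

### 3.1 Formulation

**Rotation coordinates.** Shifting $K$ by a multiple of $I$ does not change Eq. (1). We therefore assume $\lambda_r=-\lambda_{r+1}$ and work in an eigenbasis where

$$K=\mathrm{diag}(\Lambda_+,-\Lambda_-),\qquad \Lambda_\pm\succeq0,\qquad P_0=\mathrm{diag}(I_r,0).$$

For $X\in\mathbb R^{(n-r)\times r}$, put

$$\Omega_X=\begin{pmatrix}0&-X^\top\\X&0\end{pmatrix},\qquad P(X)=e^{\Omega_X}P_0e^{-\Omega_X},\qquad |X|_K=\|[\Omega_X,K]\|_{\rm u}.\tag{4}$$

By the CS decomposition, every rank-$r$ projector is $P(X)$ for some $\|X\|\le\pi/2$. The singular values of $X$ are then the principal angles. In the operator norm, $|X|_K=\|X\Lambda_++\Lambda_-X\|$.

**Theorem 1 (Converse to Davis–Kahan).** *For every $K$, $r$ and $X$ with $\theta=\|X\|\le\pi/2$,*

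$$\rho(P(X))\le|X|_K\le5\pi\,\rho(P(X)).\tag{5}$$

*The left inequality holds for all $X$, using the perturbed matrix $e^{\Omega_X}Ke^{-\Omega_X}$. If $0<\theta<\pi/2$, the factor $5\pi$ may be replaced by $2\theta/\sin2\theta$.*

Since $|X|_K\ge\gamma_r\theta$ in the operator norm, the last statement contains the Davis–Kahan bound $\gamma_r\sin2\theta\le2\rho$. Eq. (5) also covers right angles and zero gap. In rotation coordinates, it places the reachable set between two convex bodies whose budgets differ by a constant factor.

**Second-order model.** The Taylor polynomial of degree two of $P(X)-P_0$, and the domain on which we use it, are

$$\mathcal Q(X)=\begin{pmatrix}-X^\top X&X^\top\\X&XX^\top\end{pmatrix},\qquad \mathcal T_\varepsilon=\{X:\|X\|\le\tfrac12,\ |X|_K\le\varepsilon\}.$$

**Theorem 2 (Worst-case error in every norm).** *For every $K$, $r$ and $\varepsilon\ge0$,*

$$\tfrac14\operatorname{conv}\mathcal Q(\mathcal T_\varepsilon)\ \subseteq\ \operatorname{conv}(\mathcal R_\varepsilon-P_0)\ \subseteq\ 128\operatorname{conv}\mathcal Q(\mathcal T_\varepsilon).\tag{6}$$

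*Consequently, for every seminorm $\|\cdot\|_\star$, the value $\max_{P\in\mathcal R_\varepsilon}\|P-P_0\|_\star$ lies between $1/4$ and $128$ times $\max_{X\in\mathcal T_\varepsilon}\|\mathcal Q(X)\|_\star$.*

The seminorm may measure one entry, one row, the two-to-infinity norm, or one assignment margin. There is no higher-order remainder. Both proofs are in Appendix B.

### 3.2 Optimization and Certification

**The relaxation.** Each comparison in Eq. (3) has the form $\langle C,P\rangle\ge0$ with $C=aa^\top-bb^\top$. Define

$$\begin{aligned}\mathrm{SDP}_\varepsilon(C)=\max_{Z_1,\dots,Z_n\succeq0}\ &\sum_{j\le r}\langle C,Z_j\rangle\\ \text{s.t.}\quad&\sum_{j=1}^nZ_j=I,\qquad\sum_{j=1}^n(K-\lambda_jI)Z_j(K-\lambda_jI)\preceq4\varepsilon^2I.\end{aligned}\tag{7}$$

**Theorem 3 (Certify or attack).** *There is a universal constant $c_\star$ such that, for every $K$, $r$, $\varepsilon>0$ and $C=aa^\top-bb^\top$,*

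$$\max_{P\in\mathcal R_\varepsilon}\langle C,P\rangle\ \le\ \mathrm{SDP}_\varepsilon(C)\ \le\ \max_{P\in\mathcal R_{c_\star\varepsilon}}\langle C,P\rangle.\tag{8}$$

*From any feasible point of Eq. (7), one can compute in polynomial time a symmetric $E$ with $\|E\|\le c_\star\varepsilon$ and a projector $P\in\mathrm{Top}_r(K+E)$ whose objective value is at least as large.*

Running times refer to real arithmetic with spectral decompositions, with semidefinite programs solved to prescribed accuracy. The proof is in Appendix B.

**Computing the radius.** Take $a=x_{ic_i}$ and $b=x_{id}$, and minimize $\varepsilon^2$ subject to the constraints of Eq. (7) and a nonnegative objective. This is again a semidefinite program. Let $\widehat\rho_i$ be the smallest resulting $\varepsilon$ over $d\ne c_i$. Eq. (8) gives

$$\widehat\rho_i\le\rho_i\le c_\star\widehat\rho_i.\tag{9}$$

Minimizing over $i$ gives the same guarantee for the full labeling.

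Theorem 3 also applies to projector entries and rows. The symmetric part of $e_ie_j^\top$ has the required form. For any $y$, taking $a=(I-P_0)y$ and $b=P_0y$ gives

$$\|(P-P_0)y\|^2=\|Pa\|^2-\|Pb\|^2+\|b\|^2.\tag{10}$$

For a Nyström kernel of rank $m$, the size of the program is independent of $n$. Compress it to the invariant subspace spanned by the unshifted kernel's range and $a,b$. A compressed solution extends by spectral projectors of $K$ on the complement. After merging blocks with equal eigenvalues on the same side of the cut, at most $m+2$ blocks remain, each of order at most $m+2$.

**Weight re-optimization.** Let $K_1,\dots,K_M$ be the base kernels, $K(\boldsymbol\beta)=\sum_j\beta_jK_j$ and $s_j(P)=\mathrm{Tr}(K_jP)$. Following BC-MKC, a *response* is a pair satisfying

$$P\in\mathrm{Top}_r(K(\boldsymbol\beta)),\qquad\boldsymbol\beta=\Pi_{\Delta_M}[\boldsymbol\beta_0+\boldsymbol s(P)/\mu],$$

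where $\Pi_{\Delta_M}$ is Euclidean projection onto the simplex. Fix a nominal response $(\boldsymbol\beta^\star,P_0)$ and use $K=K(\boldsymbol\beta^\star)$ in Eq. (1). Let $\rho_{\rm bi}(P)$ be the least $\max_j\|E_j\|$ for which $P$ belongs to a response of the bank $\{K_j+E_j\}$. With $\|\cdot\|_*$ the nuclear norm, define

$$\kappa=\big\|(\|K_j\|)_j\big\|_2,\qquad\xi=\frac{\kappa r\sqrt M}{\mu},\qquad\zeta=\frac\kappa\mu\Big\|\big(\min\{\|K_j\|_*,\sqrt{2r}\|K_j\|_F\}\big)_j\Big\|_2.$$

If $\gamma_r>0$, put $\chi=2\zeta/\gamma_r$, which is at most the contraction coefficient of BC-MKC, and put $\Delta(P)=\min\{\zeta,\chi\rho(P)\}$. If $\gamma_r=0$, put $\Delta(P)=\zeta$.

**Theorem 4 (Re-optimized weights).** *For every bank, $\mu>0$ and rank-$r$ projector $P$,*

$$\frac{\rho(P)-\Delta(P)}{1+\xi}\le\rho_{\rm bi}(P)\le\rho(P)+\Delta(P).\tag{11}$$

To verify a bank at budget $\varepsilon$, apply Theorem 3 at $\varepsilon_+=(1+\xi)\varepsilon+\zeta$. Either the label holds for every response of every admissible perturbation, or we obtain an attack on the bank of size at most $c_\star\varepsilon_++\zeta$. If $\chi<1$, we may instead use $\varepsilon_+=(1+\xi)\varepsilon/(1-\chi)$, and the attack has size at most $(1+\chi)c_\star\varepsilon_+$.

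The loss is therefore a constant factor whenever $\xi=O(1)$ and either $\zeta=O(\varepsilon)$ or $\chi\le1/2$. Trace-one kernels have $\xi\le rM/\mu$ and $\zeta\le M/\mu$. At the BC-MKC defaults $\mu=5\times10^5$ and $\varepsilon=10^{-5}$, this gives $\zeta\le M\varepsilon/5$ regardless of the gap.

## 4 Examples

### 4.1 Sharpness and Coverage

**Two dimensions.** Let $n=2$ and $r=1$. A rotation by $\theta$ has $|X|_K=\gamma_1\theta$. Its cost is $\frac12\gamma_1\sin2\theta$ for $\theta\le\pi/4$, and $\gamma_1/2$ for $\theta=\pi/2$. Thus the refined factor in Theorem 1 is attained up to $\pi/4$, and the best universal factor is at least $\pi$.

**Robust labels at zero gap.** Let $u_1,u_2$ be the normalized indicators of two equal clusters. Extend them by orthonormal vectors $u_3,u_4$, and set

$$K=\tfrac13(u_1u_1^\top+u_2u_2^\top)+\tfrac16(u_3u_3^\top+u_4u_4^\top),\qquad r=3.$$

Use unit scales and cluster means as cores. Since $\gamma_3=0$, any verifier that divides by the retained eigengap abstains.

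For a sample in the first cluster, the margin is $h^\top Py$, where $h=A_{:1}-A_{:2}$ and $y=2e_i-A_{:1}-A_{:2}$. Here $h^\top y=\|h\|^2=4/n$ and $\|y\|\le2$. For $\varepsilon\le1/12$, separation of the eigenvalues $1/3$ and $1/6$ gives $\|(I-P)h\|\le12\varepsilon\|h\|$. The margin is therefore at least $4/n-48\varepsilon/\sqrt n$, and the second cluster is symmetric. Every label has radius at least $1/(12\sqrt n)$, and Eq. (9) certifies a constant fraction of it.

### 4.2 Limitations and Future Work

*i) Constants.* Our proof gives $c_\star=5\times10^6$, which we have not optimized. This constant enters only the size of the attack, not the certificate. We report no experiments and do not model floating-point error.

*ii) Recomputed normalization.* Eq. (9) assumes fixed row scales. If norms are recomputed, Eqs. (7) and (10) still bound the displacement of row $\ell$ by some $d_\ell$. When $d_\ell$ is below the nominal norm $\nu_\ell$, the normalized row moves by at most $2d_\ell/\nu_\ell$. The triangle inequality then gives a sound gap-free certificate, but we do not prove a matching attack for that decoder.

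*iii) Strong feedback.* Theorem 4 can be loose for small $\mu$. When responses are not unique, our attack produces one violating response, which a particular solver need not select. As in BC-MKC, perturbed kernels need only be symmetric.

## 5 Conclusion

The cost of moving a leading eigenspace is governed by one commutator, even when the eigengap vanishes. This determines worst-case projector errors in all norms up to universal constants. For nearest-core decisions with fixed row scales, a semidefinite program provides either a certificate or an attack within a constant factor of the tested budget.

## REFERENCES

Z. Allen-Zhu and Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. *NeurIPS*, 2016.

E. Andreotti, D. Edelmann, N. Guglielmi, and C. Lubich. Measuring the stability of spectral clustering. arXiv:1903.05193, 2019.

Anonymous. Bilevel certified multiple kernel clustering. Submission to ICLR 2027, 2026.

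F. Arrieta Zuccalli and P. Massey. Lambda admissible subspaces of self adjoint matrices. arXiv:2602.11976, 2026.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

R. Bhatia and F. Kittaneh. On the singular values of a product of operators. *SIAM J. Matrix Anal. Appl.*, 11, 1990.

R. Bhatia and K. R. Parthasarathy. Positive definite functions and operator inequalities. *Bull. London Math. Soc.*, 32, 2000.

J. Cape, M. Tang, and C. E. Priebe. The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. *Ann. Statist.*, 47, 2019.

A. Damle and Y. Sun. Uniform bounds for invariant subspace perturbations. *SIAM J. Matrix Anal. Appl.*, 41, 2020.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7, 1970.

J. Eldridge, M. Belkin, and Y. Wang. Unperturbed: Spectral analysis beyond Davis–Kahan. *ALT*, 2018.

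K. Gilman, S. Burer, and L. Balzano. A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653, 2022.

F. Hrobat and Y. Nakatsukasa. Matrix perturbation theory in the tangent space of isospectral matrices. arXiv:2602.22084, 2026.

M. Jirak and M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. *Proc. Amer. Math. Soc.*, 148, 2020.

A. Naor, O. Regev, and T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. *Theory of Computing*, 10, 2014.

A. Nemirovski. Sums of random symmetric matrices and quadratic optimization under orthogonality constraints. *Math. Program.*, 109, 2007.

G. W. Stewart and J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

P. Tran and V. Vu. Davis–Kahan theorem under a moderate gap condition. arXiv:2510.22393, 2025.

H. Yu, W. Liang, K. Liang, S. Liu, M. Liu, and X. Liu. On the adversarial robustness of multi-kernel clustering. *ICML*, 2025.

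## SUMMARY OF THE APPENDIX

- §A states the verification algorithm.
- §B proves Theorems 1–4.

## A Verification algorithm

**Algorithm 1** Certify or attack

**Input:** bank, nominal response, decoder, sample $i$, budget $\varepsilon$.

1. Set $K=K(\boldsymbol\beta^\star)$ and compute $\varepsilon_+$ as in Section 3.2.
2. For each $d\ne c_i$, solve Eq. (7) at budget $\varepsilon_+$ with $a=x_{ic_i}$ and $b=x_{id}$.
3. If all values are negative, **return** certified.
4. Otherwise round a solution of nonnegative value by steps ②–⑥ of the proof of Theorem 3.
5. **Return** the bank perturbation from step ③ of the proof of Theorem 4.

## B PROOF OF THEOREMS

We use three standard facts (Bhatia, 1997; Bhatia & Kittaneh, 1990; Bhatia & Parthasarathy, 2000).

- **(F1)** For Hermitian $H,H'$, the diagonal matrix of differences of their ordered eigenvalues has $\|\cdot\|_{\rm u}$-norm at most $\|H-H'\|_{\rm u}$.
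- **(F2)** If $\Phi\succeq0$, the entrywise product satisfies $\|\Phi\circ Y\|_{\rm u}\le\max_j\Phi_{jj}\|Y\|_{\rm u}$. If $Y,Y'\succeq0$, then $\|Y-Y'\|_{\rm u}\le\|Y+Y'\|_{\rm u}$.
- **(F3)** If Hermitian $H,H'$ have spectra in two intervals at distance $d>0$, then $\|Y\|\le\|HY-YH'\|/d$.

### Proof of Theorem 1

*Proof.* Write $\Omega=\Omega_X$, $U=e^\Omega$, $P=P(X)$ and $\rho=\rho(P)$.

① **We construct the attack.** We have $P\in\mathrm{Top}_r(UKU^\top)$ and

$$UKU^\top-K=\int_0^1e^{s\Omega}[\Omega,K]e^{-s\Omega}\,ds.$$

This proves the left inequality for every $X$.

② **Next, we express an optimal attack through two positive matrices.** Let $E$ attain $\rho$. Keep an ordered eigenbasis of $K+E$ adapted to $P$, and replace the eigenvalues by those of $K$. By (F1), the resulting matrix $H$ satisfies $\|H-K\|_{\rm u}\le2\rho$.

Put $S=2P_0-I$, so that $S\Omega=-\Omega S$. The matrices $N=SK$ and $N'=SU^\top HU$ are positive semidefinite, and

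$$G:=e^{\Omega/2}Ne^{\Omega/2}-e^{-\Omega/2}N'e^{-\Omega/2}=Se^{-\Omega/2}(K-H)e^{\Omega/2}.$$

Write $\Omega=\mathrm i\Theta$ and work in a complex eigenbasis of the Hermitian matrix $\Theta$. Its eigenvalues $\omega_j$ lie in $[-\theta,\theta]$. Set

$$\sigma_{j\ell}=(\omega_j+\omega_\ell)/2,\qquad D=N-N',\qquad\Sigma=N+N'.$$

Functions of $\sigma$ are taken entrywise. Then $G=G_1+\mathrm iG_2$ with Hermitian parts

$$G_1=\cos\sigma\circ D,\qquad G_2=\sin\sigma\circ\Sigma,\qquad\|G_1\|_{\rm u},\|G_2\|_{\rm u}\le2\rho.\tag{12}$$

③ **We use positivity to bound $D$, even where $\cos\sigma$ vanishes.** Let $t_j=\tan(\omega_j/2)$, $c_j=\cos(\omega_j/2)$ and $T=\mathrm{diag}(t_j)$. Then $|t_j|\le1$, $c_j^2\ge1/2$, and

$$\cos\sigma_{j\ell}=c_jc_\ell(1-t_jt_\ell),\qquad\sin\sigma_{j\ell}=c_jc_\ell(t_j+t_\ell).$$

The first identity gives $\|D-TDT\|_{\rm u}\le2\|G_1\|_{\rm u}\le4\rho$.

Let $B$ be the block-diagonal part of $T\Sigma T\succeq0$ for the two index sets $\{t_j>0\}$ and $\{t_j<0\}$. Rows with $t_j=0$ vanish, so $T\Sigma T\preceq2B$. The second identity gives $B=\Phi\circ(\operatorname{sign}(T)G_2)$, where

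$$\Phi_{j\ell}=\frac{|t_jt_\ell|}{c_jc_\ell(|t_j|+|t_\ell|)}\quad\text{if }t_jt_\ell>0,$$

and $\Phi_{j\ell}=0$ otherwise. The matrix $\Phi$ is a direct sum of rescaled Cauchy matrices and a zero block, so $\Phi\succeq0$. Its diagonal entries are $|t_j|/(2c_j^2)\le1$. Both parts of (F2) now yield

$$\|TDT\|_{\rm u}\le\|T\Sigma T\|_{\rm u}\le2\|B\|_{\rm u}\le4\rho.$$

Hence $\|D\|_{\rm u}\le8\rho$.

④ **We now bound the commutator.** Since $[\Omega,K]=-S(\Omega N+N\Omega)$,

$$|X|_K=\|2\sigma\circ N\|_{\rm u}\le\|\sigma\circ\Sigma\|_{\rm u}+\|\sigma\circ D\|_{\rm u}.$$

The classical integral

$$\frac{x}{\sin x}=\frac\pi4\int_{\mathbb R}e^{xy}\operatorname{sech}^2(\pi y/2)\,dy,\qquad|x|<\pi,\tag{13}$$

shows that the matrix $\sigma/\sin\sigma$ is positive semidefinite. Its diagonal is at most $\pi/2$, so the first term is at most $\pi\rho$ by (F2) and Eq. (12). The second term is $\|\Theta D+D\Theta\|_{\rm u}/2\le4\pi\rho$. This proves Eq. (5).

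⑤ **Finally, we bound powers of the rotation.** For an integer $m$, we have $[U^m,K]=S(U^{-m}N-NU^m)$, and therefore

$$\|[U^m,K]\|_{\rm u}=2\|\sin(m\sigma)\circ N\|_{\rm u}.$$

Entrywise multiplication by $\sin\sigma=(e^{\mathrm i\sigma}-e^{-\mathrm i\sigma})/2\mathrm i$ is a contraction, and $2\sin\sigma\circ N=G_2+\sin\sigma\circ D$. Also $U^2=(2P-I)S$ and $[P,K]=-[P,E]$. These identities give

$$\|[U,K]\|_{\rm u}\le10\rho,\qquad\|[U^2,K]\|_{\rm u}\le2\rho.\tag{14}$$

In particular, $\|\sin2\sigma\circ N\|_{\rm u}\le\rho$. If $\theta<\pi/2$, Eq. (13) shows that $2\sigma/\sin2\sigma$ is positive semidefinite, with diagonal at most $2\theta/\sin2\theta$. The refined bound follows from (F2). ∎

### Proof of Theorem 2

*Proof.* For an odd function $f$, let $f(X)$ apply $f$ to the singular values of $X$. If $\Omega_X=\mathrm i\Theta$, then $\Omega_{f(X)}=\mathrm if(\Theta)$. Write $\mathcal Q=\mathcal L+\mathcal S$ for its linear and quadratic parts. The singular value decomposition gives

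$$P(X)-P_0=\mathcal L(\tfrac12\sin2X)+\mathcal S(\sin X).\tag{15}$$

① **We write each reachable projector in terms of the model.** Let $P(X)\in\mathcal R_\varepsilon$ with $\|X\|\le\pi/2$, and let $U=e^{\Omega_X}$. Put $W=\frac12\sin2X$ and $V=f(X)$, where $f(x)=\sin x\,|\sin x|$. Since $\sin^2x=\sin^2x\cos^2x+\sin^4x$,

$$P(X)-P_0=\mathcal Q(W)+\mathcal S(V).$$

We have $\Omega_W=(U^2-U^{-2})/4$, so $W\in\mathcal T_\varepsilon$ by Eq. (14). For odd $m\ge1$, Eq. (14) and the product rule for commutators give $|\sin mX|_K\le(m+9)\varepsilon$. The Fourier series

$$f(x)=\frac8\pi\sum_{m=1,3,5,\dots}\frac{\sin mx}{m(4-m^2)}$$

then gives

$$|V|_K\le\frac8\pi\Big(\frac23+9\cdot\frac5{12}\Big)\varepsilon\le11.25\,\varepsilon.$$

Here we used the telescoping sums $\sum1/|m^2-4|=2/3$ and $\sum1/(m|m^2-4|)=5/12$ over odd $m$. Thus $V'=V/11.25\in\mathcal T_\varepsilon$, and

$$\mathcal S(V)=11.25^2\cdot\tfrac12\big(\mathcal Q(V')+\mathcal Q(-V')\big).$$

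Since $1+11.25^2<128$ and $\mathcal Q(0)=0$, the right inclusion follows.

② **Conversely, we realize the model by three rotations.** Let $X\in\mathcal T_\varepsilon$ and define

$$g(x)=\sin(\tfrac12\arcsin x)(1-x^2)^{1/4},\qquad Y_1=\tfrac12\arcsin X,\qquad Y_2=\arcsin g(X).$$

The identity $\sin^2(\frac12\arcsin x)+g(x)^2=x^2/2$ and Eq. (15) give

$$P_0+\tfrac14\mathcal Q(X)=\tfrac12P(Y_1)+\tfrac14P(Y_2)+\tfrac14P(-Y_2).\tag{16}$$

For a power series $h(x)=\sum h_mx^m$ and $\|\Theta\|\le1/2$, the product rule gives

$$\|[h(\Theta),K]\|_{\rm u}\le\Big(\sum_mm|h_m|2^{1-m}\Big)\|[\Theta,K]\|_{\rm u}.$$

The factor is $2/\sqrt3$ for $\arcsin x$ and is below $1/3$ for $(1-x^2)^{1/4}$. Applying sine does not increase a commutator norm, by the integral in step ① of the proof of Theorem 1.

It follows that $|Y_1|_K\le\varepsilon/\sqrt3$. Since $\|\sin Y_1\|<1/3$, we also have $\|g(X)\|<1/3$ and $|g(X)|_K\le(1/\sqrt3+1/9)\varepsilon$. Hence $|Y_2|_K\le\varepsilon$. Theorem 1 places all three projectors on the right of Eq. (16) in $\mathcal R_\varepsilon$. ∎

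### Proof of Theorem 3

*Proof.* Write $C[v]=v^\top Cv$. Call a projector $Q$ a *sign projector* of $H$ if it commutes with $H$, with $H\succeq0$ on its range and $H\preceq0$ on its kernel. Its rank need not be $r$.

We use the following property of $C=aa^\top-bb^\top$:

$$\text{for each }W\succeq0\text{ there is }f\text{ with }ff^\top\preceq W\text{ and }C[f]\ge\max\{\langle C,W\rangle,0\}.\tag{17}$$

If $\langle C,W\rangle\le0$, take $f=0$. Otherwise take $f=Wa/\sqrt{a^\top Wa}$. Cauchy–Schwarz gives $ff^\top\preceq W$, so $(b^\top f)^2\le b^\top Wb$, while $(a^\top f)^2=a^\top Wa$.

Throughout the proof, set

$$\delta=2\varepsilon,\qquad\eta=1/320,\qquad\tau=12\delta\eta^{-3/2}.$$

① **We verify soundness.** Let $P\in\mathrm{Top}_r(K+E)$ with $\|E\|\le\varepsilon$. Let $V=[v_1,\dots,v_n]$ be an ordered orthonormal eigenbasis of $K+E$ adapted to $P$. By (F1), $\|KV-V\,\mathrm{diag}(\lambda_j)\|\le2\varepsilon$. Thus $Z_j=v_jv_j^\top$ is feasible, with value $\langle C,P\rangle$.

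② **Next, we extract a sign projector from a feasible point.** Put $Z=\sum_{j\le r}Z_j$. Consider the two block rows

$$[(K-\lambda_jI)Z_j^{1/2}]_{j\le r}\qquad\text{and}\qquad[Z_j^{1/2}]_{j\le r}.$$

Their norms are at most $\delta$ and $1$. Multiplying the first by the transpose of the second gives $\|KZ-\sum_{j\le r}\lambda_jZ_j\|\le\delta$. The subtracted matrix is positive semidefinite. Together with the same argument for $j>r$, this yields

$$\|[K,Z]\|\le2\delta,\qquad KZ+ZK\succeq-2\delta I,\qquad K(I-Z)+(I-Z)K\preceq2\delta I.\tag{18}$$

Compress to the spectral subspace where $Z\ge\eta/2$, and denote the compressions by $\bar K,\bar Z$. Then

$$\bar K=\int_0^\infty e^{-s\bar Z}(\bar K\bar Z+\bar Z\bar K)e^{-s\bar Z}\,ds\succeq-\delta\bar Z^{-1}\succeq-(2\delta/\eta)I.$$

Likewise, the compression of $K$ to $\{Z\le1-\eta/2\}$ is at most $(2\delta/\eta)I$.

Let $\Pi_L,\Pi_0,\Pi_H$ be the spectral projectors of $Z$ for $[0,\eta]$, $(\eta,1-\eta)$ and $[1-\eta,1]$. Split the rows of $K\Pi_0$ according to the intervals $[0,\eta/2)$, $[\eta/2,1-\eta/2]$ and $(1-\eta/2,1]$. The middle part has norm at most $2\delta/\eta$ by the preceding bounds. Each outer part has norm at most $4\delta/\eta$ by (F3) and Eq. (18). Thus $\|K\Pi_0\|\le10\delta/\eta$. Similarly, (F3) gives $\|\Pi_LK\Pi_H\|\le4\delta$.

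Using positive and negative parts of symmetric matrices, define

$$K'=(\Pi_HK\Pi_H)_+-(\Pi_LK\Pi_L)_-.$$

The block estimates give $\|K'-K\|\le22\delta/\eta+4\delta\le23\delta/\eta\le\tau$.

Let $Q$ be $\Pi_H$ plus the projector onto the positive eigenspace of $\Pi_0C\Pi_0$. Then $Q$ is a sign projector of $K'$, and

$$\langle C,Z\rangle\le\langle C,Q\rangle+g_L+g_H,\tag{19}$$

where $g_L=\langle C,\Pi_LZ\Pi_L\rangle$ and $g_H=-\langle C,\Pi_H(I-Z)\Pi_H\rangle$.

The replacement $(K,r,C,Z,Q)\mapsto(-K,n-r,-C,I-Z,I-Q)$ exchanges $g_L$ and $g_H$. It complements the reachable projectors and shifts all objective values by the same constant. We may therefore assume $g_L\ge g_H$.

③ **We amplify the part of the objective that was discarded.** Apply Eq. (17) to $\Pi_LC\Pi_L$ and each $Z_j$ with $j\le r$, obtaining vectors $f_j$. The matrix $F=[f_1,\dots,f_r]$ satisfies $FF^\top\preceq Z$ and $\|KF-F\Lambda_+\|\le\delta$. Put

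$$Y=[y_1,\dots,y_r]=\Pi_LF/(2\sqrt\eta).$$

Since $K'$ commutes with $\Pi_L$,

$$QY=0,\qquad\|Y\|\le\tfrac12,\qquad\|K'Y-Y\Lambda_+\|\le\frac{\delta+23\delta/\eta}{2\sqrt\eta}\le\tau.\tag{20}$$

The numbers $g_j=C[y_j]$ are nonnegative, and $\Gamma:=\sum_jg_j\ge g_L/(4\eta)=80g_L$. By Eq. (19), it suffices to improve on $\langle C,Q\rangle$ by $\Gamma/40$.

Let $w_j=(1+\lambda_j/\tau)^{-1/2}$ and $W=\mathrm{diag}(w_1,\dots,w_r)$. For an integer $m\ge0$, the columns of $Y$ with $2^m\tau\le\lambda_j<2^{m+1}\tau$ form a matrix of norm at most $2^{-m}$. This follows from (F3) and Eq. (20), because $K'\preceq0$ on $\ker Q$. Summing squared norms over these groups and the group $\lambda_j<\tau$ gives

$$\|YW^{-1}\|^2\le\tfrac12+\sum_{m\ge0}4^{-m}(1+2^{m+1})<6.\tag{21}$$

Since $\lambda_jw_j^2\le\tau$, we also obtain

$$\|K'YW\|\le\tau+\|Y\Lambda_+W\|\le(1+\sqrt6)\tau\le4\tau.\tag{22}$$

④ **We recover the discarded value by one vector or one rotation.** We claim that there are a symmetric $H$, a sign projector $R$ of $H$, and a vector $v$ such that

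$$\begin{gathered}\|H-K\|\le3\tau,\qquad Rv=0,\qquad\|v\|\le\tfrac12,\qquad\|Hv\|\le4\tau,\\ \langle C,R\rangle+C[v]\ge\langle C,Q\rangle+\Gamma/40\ge\langle C,Z\rangle.\end{gathered}\tag{23}$$

If $\Gamma=0$, take $(H,R,v)=(K',Q,0)$. Otherwise put $p=a+b$ and $q=a-b$, so that $C[y]=(p^\top y)(q^\top y)$. Change column signs so that

$$\phi_j=p^\top y_j\ge0,\qquad\psi_j=q^\top y_j\ge0,\qquad g_j=\phi_j\psi_j.$$

This preserves Eqs. (20)–(22). Let $\sigma=\|W\phi\|\,\|W\psi\|$.

*Case 1: $\sigma\ge\Gamma/20$.* The vectors $W\phi$ and $W\psi$ have nonnegative inner product. Their unit angle bisector $z$ therefore satisfies $(z^\top W\phi)(z^\top W\psi)\ge\sigma/2$. By Eqs. (20) and (22), the triple $(K',Q,YWz)$ satisfies Eq. (23).

*Case 2: $\sigma<\Gamma/20$.* Indices with $\lambda_j\le\tau$ have $w_j^2\ge1/2$, so they contribute at most $2\sigma$ to $\Gamma$. Hence the set

$$J=\{j\le r:\lambda_j>\tau,\ g_j>0\}$$

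contributes at least $0.9\Gamma$. Let $u_1,\dots,u_n$ be an ordered orthonormal eigenbasis of $K'$. For $j\in J$, the eigenvalue of $u_j$ is positive by (F1), so $u_j\in\operatorname{ran}Q$. In particular $Q\ne0$, and $Q\ne I$ because $Y\ne0$.

For $d\in[-1,1]^J$, define

$$X_d=\sum_{j\in J}d_jy_ju_j^\top.$$

This maps $\operatorname{ran}Q$ into $\ker Q$. By Eq. (20) and (F1), $\|X_d\|\le1/2$ and $\|K'X_d-X_dK'\|\le2\tau$. Thus $X_d\in\mathcal T_{2\tau}$ for the base point $(K',Q)$. With $p_j=u_j^\top p$ and $q_j=u_j^\top q$, the model at that base point has value

$$\langle C,\mathcal Q(X_d)\rangle=\sum_{j\in J}d_j(\phi_jq_j+\psi_jp_j)+\sum_{j\in J}d_j^2g_j-(X_dp)^\top(X_dq).\tag{24}$$

Split $J$ into $J_1=\{j\in J:p_jq_j\le g_j\}$ and $J_2=J\setminus J_1$. One of these sets contributes at least $0.45\Gamma$.

- If $J_1$ does, choose independent uniform signs $d_j$ on $J_1$ and set $d_j=0$ elsewhere. The mean of Eq. (24) is
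$$\sum_{j\in J_1}(g_j-p_jq_j\|y_j\|^2)\ge\tfrac34\cdot0.45\Gamma.$$
The method of conditional expectations finds signs attaining at least this value.
- If $J_2$ does, set $d_j=g_j/(\phi_jq_j+\psi_jp_j)$ on $J_2$ and $d_j=0$ elsewhere. On $J_2$, the numbers $p_j,q_j$ have the same sign, and the denominator has modulus at least $2\sqrt{g_jp_jq_j}\ge2g_j$. Hence $|d_j|\le1/2$, $0\le d_jp_j\le\phi_j$ and $0\le d_jq_j\le\psi_j$. Eq. (21) gives $\|X_dp\|\,\|X_dq\|\le6\sigma$. Therefore Eq. (24) is at least $0.45\Gamma-6\sigma\ge0.15\Gamma$.

In either event the model gains at least $\Gamma/10$. By Eq. (16), one of three explicit rotations $U$ gains at least $\Gamma/40$ and satisfies $\|UK'U^\top-K'\|\le2\tau$. The triple $(UK'U^\top,UQU^\top,0)$ satisfies Eq. (23).

It remains to replace $R+vv^\top$ by a projector of rank exactly $r$. Put $t=4\tau$. If $C[v]\le0$, replace $v$ by zero.

⑤ **We finish when $\gamma_r\ge4t$.** By (F1),

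$$\gamma_r/4\le\lambda_r(H)\le3\gamma_r/4,\qquad\lambda_{r+1}(H)\le-\gamma_r/4.$$

Thus $R\in\mathrm{Top}_r(H)$, and we are done if $v=0$. Otherwise let $u$ be a unit eigenvector for $\lambda_r(H)$, signed so that $\ell=u^\top Cv\ge0$. Put $c=C[u]$ and $g=C[v]>0$. For $s\ge0$, the unit vector $f=(u+sv)/\sqrt{1+s^2\|v\|^2}$ satisfies $C[f]\ge c+g$ whenever

$$2s\ell+s^2g\ge g+(c+g)s^2\|v\|^2.\tag{25}$$

If $c\le g$, take $s=2$. The left side is then at least $4g$ and the right side at most $3g$.

If $c>g$, take $s=\sqrt{g/c}$. Since $C$ has at most one positive eigenvalue, it is not positive definite on the span of $u,v$, so $\ell^2\ge cg$. The left side of Eq. (25) is at least $2g$ and the right side at most $3g/2$.

Therefore $P=R-uu^\top+ff^\top$ has value at least $\langle C,Z\rangle$. Relative to $(H,R)$, its rotation coordinate is $s'vu^\top$ for some $0\le s'\le2$. Since $v\in\ker R$, we have $\lambda_r(H)\|v\|\le3\|Hv\|\le3t$. Theorem 1 supplies a perturbation of $H$ that reaches $P$ and has norm at most $2\|(\lambda_r(H)I-H)v\|\le8t$.

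⑥ **Finally, we repair the rank when $\gamma_r<4t$.** Let $\mathcal W$ be the spectral subspace of $H$ for $[-3t,3t]$. Let $\Pi_+$ and $\Pi_-$ be the spectral projectors above and below this interval. By (F1), the interval contains both $\lambda_r(H)$ and $\lambda_{r+1}(H)$. Hence

$$1\le r':=r-\operatorname{rank}\Pi_+\le\dim\mathcal W-1.$$

Write $R=\Pi_++R_0$, where $\operatorname{ran}R_0\subseteq\mathcal W$. Apply Eq. (17) to $R_0+vv^\top\preceq I$. The resulting vector $f$ has norm at most one and value at least $\langle C,R_0\rangle+C[v]$. It has the form $f=w+\alpha v$ with $w\in\operatorname{ran}R_0$ and $|\alpha|\le1$.

Since $\dim\mathcal W\ge2$, there is a unit vector $u\in\mathcal W$ orthogonal to $b$. Choose its sign so that $(a^\top u)(a^\top f)\ge0$, and choose $s\ge0$ so that $f'=f+su$ is a unit vector. Then $C[f']\ge C[f]$.

Choose $r'-1$ further orthonormal vectors in $\mathcal W$, orthogonal to both $f'$ and $b$. They exist because $r'-1\le\dim\mathcal W-2$, and each has nonnegative value. Let $P'$ project onto their span together with $f'$. Then $P=\Pi_++P'$ has rank $r$, and $\langle C,P\rangle\ge\langle C,Z\rangle$.

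The matrix

$$H'=H\Pi_++(I-P')H\Pi_-(I-P')$$

has $P$ as a sign projector, so $P\in\mathrm{Top}_r(H')$. Since $\Pi_-P'=\alpha\Pi_-vf'^\top$,

$$\|H'-H\|\le3t+2\|H\Pi_-P'\|\le5t.$$

In both steps ⑤ and ⑥, the total perturbation of $K$ is at most $3\tau+8t=35\tau<5\times10^6\varepsilon$. The construction uses polynomially many arithmetic operations and spectral decompositions. ∎

### Proof of Theorem 4

*Proof.* Here $K=K(\boldsymbol\beta^\star)$ is unshifted.

① **We bound the feedback caused by the projector.** Always $\|P-P_0\|\le1$. If $\rho(P)<\gamma_r/2$, then (F1) and (F3) give

$$\|P-P_0\|=\|(I-P)P_0\|\le\frac{\rho(P)}{\gamma_r-\rho(P)}.$$

Thus $\|P-P_0\|\le2\rho(P)/\gamma_r$ whenever $\gamma_r>0$. Since $P-P_0$ has rank at most $2r$,

$$|s_j(P)-s_j(P_0)|\le\min\{\|K_j\|_*,\sqrt{2r}\|K_j\|_F\}\,\|P-P_0\|.$$

Put $\boldsymbol\beta_P=\Pi_{\Delta_M}[\boldsymbol\beta_0+\boldsymbol s(P)/\mu]$. As in BC-MKC, nonexpansiveness of the projection and Cauchy–Schwarz give

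$$\|K(\boldsymbol\beta_P)-K\|\le\zeta\|P-P_0\|\le\Delta(P).\tag{26}$$

② **Next, we prove the lower bound.** Suppose $(\boldsymbol\beta,P)$ is a response under perturbations with $\|E_j\|\le\varepsilon$. Since $|\mathrm{Tr}(E_jP)|\le r\varepsilon$, we have $\|\boldsymbol\beta-\boldsymbol\beta_P\|_2\le r\sqrt M\varepsilon/\mu$. The perturbed fused kernel is therefore within $(1+\xi)\varepsilon+\Delta(P)$ of $K$, and it has $P$ as a leading projector. Hence $\rho(P)\le(1+\xi)\varepsilon+\Delta(P)$.

③ **Finally, we lift an attack to the bank.** Given $E$ with $P\in\mathrm{Top}_r(K+E)$, set

$$E_j=E+K-K(\boldsymbol\beta_P)\qquad\text{for every }j.$$

All scores change by the same number, which leaves their simplex projection unchanged. The perturbed fused kernel at $\boldsymbol\beta_P$ is exactly $K+E$. Hence $(\boldsymbol\beta_P,P)$ is a response, and Eq. (26) gives $\|E_j\|\le\|E\|+\Delta(P)$. ∎
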